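# Finding Patterns with Kleene Star Common to a Set of Strings

Claude

*Autonomous unpublished manuscript*

A *star pattern* is a string made of constant symbols, a variable $x$, and starred variables $y_1,\dots,y_r$. Its *language* is obtained by putting a non-null string $u$ for $x$ and a positive power of $u$ for each $y_l$. A pattern is *descriptive* of a finite sample, within a class, if its language is minimal among the languages of the class that contain the sample. Angluin found descriptive patterns in polynomial time for $r=0$ and left the extension to the Kleene star, $r=1$, open. We give a polynomial-time algorithm for every fixed $r$, and its output has maximum length. The same holds for patterns with any fixed number of variables whose values are required to commute. For $r=1$ a descriptive pattern can also be found in polynomial time when the zeroth power is allowed. If $r$ is unbounded, finding a longest descriptive pattern is NP-hard. The problem for two or more unrelated variables is not settled here.

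## 1. Introduction

Each of the strings 020, 12111, 0120101 consists of some string $u$, the symbol 2, and one or more further copies of $u$. The only ordinary one-variable pattern that generates all three is $x$. If $y$ may stand for any positive power of the value of $x$, the pattern $x2y$ expresses what they have in common.

The main theorem of Angluin [1, Theorem 6.5] states that a descriptive one-variable pattern can be found in polynomial time. Section 7 of that paper proposes adding a starred variable, written $x^*$ there and $y$ here, and observes that the method does not extend to it. The method relies on the fact that a few integers attached to the pattern determine the substitution for every sample string. With a star, each string may admit several substitutions, and a sample may admit exponentially many combinations of them.

We prove the theorem for one variable together with any fixed number of starred copies of it (Theorem 6.2). As in [1], substituted strings are non-null. For a single starred copy we also treat the null power (Theorem 6.4). The idea is to guess the substitutions for a bounded number of sample strings, together with a bounded number of positions in the pattern. After a correct guess, each remaining string is either generated automatically or has a substitution that can be computed without further guessing.

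Section 2 contains the definitions. Section 3 characterizes containment between the languages of star patterns of equal length. Section 4 shows that finding a longest descriptive pattern is NP-hard when the number of stars is unbounded. Section 5 proves the combinatorial facts behind the algorithm, and Section 6 gives the algorithm. Section 7 lists what remains open.

For ordinary one-variable patterns, Erlebach, Rossmanith, Stadtherr, Steger, and Zeugmann [2] lowered Angluin's running time from $O(N^4\log N)$ to $O(N^2\log N)$, where $N$ is the size of the sample. For a fixed number of unrelated variables, a polynomial-time algorithm was announced by Jantke [7]. Ko and Hua [8] later showed that the direct extension of Angluin's method to two variables meets an NP-complete subproblem, and to our knowledge the question is regarded as open. Our theorem answers it, for every fixed number of variables, in the variant where their values must commute.

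Shinohara's algorithm and its extensions [3] apply to classes with unboundedly many unrelated variables, and do not cover the present classes. Star patterns are a special case of the relational patterns of Geilke and Zilles [5]. Jansen, Nowotka, Pirotton, Wambsganz, and Wiedenhöft [6] study membership, inclusion, and equivalence under the star and commutation relations. We know of no earlier polynomial-time algorithm for finding descriptive star patterns.

## 2. Definitions

$\Sigma$ is a finite alphabet that includes the symbols 0 and 1. A *sample* is a finite set $S\subseteq\Sigma^+$. As in [1, Section 6], we assume $|S|\ge2$. The total length of its strings is $N$. We write $\mathbb N=\{0,1,2,\dots\}$ and compare vectors coordinatewise. The *offset* of an occurrence in a string is the number of symbols before it.

For $r\ge 0$, let $K_r$ be the set of strings over $\Sigma\cup\{x,y_1,\dots,y_r\}$ in which some variable occurs. We call these strings *patterns*. The language of $p\in K_r$ is

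$$L(p)=\{\,p[u/x,\ u^{j_1}/y_1,\dots,u^{j_r}/y_r] : u\in\Sigma^+,\ j_1,\dots,j_r\ge1\,\}.$$

Thus $K_0$ is the class of one-variable patterns, and $K_1$ is the extension proposed in [1]. Let $K_*$ be the union of the $K_r$. For $r\geq1$, let $C_r$ consist of the patterns of $K_r$ in which $x$ does not occur. By (W1) below, these are the patterns with at most $r$ variables whose values are required to commute.

We say that $p$ *generates* $S$ if $S\subseteq L(p)$. For a class $Q$, a pattern $p\in Q$ is *descriptive of $S$ within $Q$* if it generates $S$ and no $q\in Q$ satisfies $S\subseteq L(q)\subsetneq L(p)$. The shortest strings of $L(p)$ have length $|p|$, so $L(q)\subseteq L(p)$ implies $|q|\ge|p|$.

A non-null string is *primitive* if it is not a power of a shorter string. A *border* of $v$ is a non-null string that is both a prefix and a suffix of $v$; we count $v$ itself as a border. We use three standard facts [10].

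* **(W1)** Every non-null string is a power of exactly one primitive string, its *root*. Two non-null strings commute if and only if their roots are equal.
* **(W2)** A primitive string $w$ occurs in $w^\infty=www\cdots$ only at offsets divisible by $|w|$.
* **(W3)** If $c$ is non-null and $t$ is a prefix of $ct$, then $t$ is a prefix of $c^\infty$.

Put $k=r+1$, and write $x_1,\dots,x_k$ for $x,y_1,\dots,y_r$ when convenient. A *cyclic substitution* is a pair $h=(w,n)$, where the *root* $w$ is primitive and $n$ is a vector of $k$ positive integers. It replaces $x_l$ by $w^{n_l}$ and fixes the constants. It is *admissible* if $n_1$ divides every $n_l$. By (W1), $L(p)$ is the set of images of $p$ under admissible substitutions.

## 3. The Star Pattern Languages

### Membership

Suppose $s\in L(p)$. In the definition of $L(p)$ we may take $j_l=1$ for each $y_l$ absent from $p$. Hence $s=h(p)$ for an admissible $h=(w,n)$ in which $w$ is a substring of $s$ and every $n_l\le|s|$. Call such an $h$ a *candidate* for $s$. There are at most $|s|^{k+2}$ candidates, so membership is decidable in polynomial time for fixed $r$.

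### Containment

A string $\kappa\in\Sigma^*$ of length $\gamma$ has *slots* $0,\dots,\gamma$, where slot $i$ is the place after its first $i$ symbols. For nonzero $d\in\mathbb N^{\gamma+1}$, let $\kappa\langle d\rangle$ be the one-variable pattern obtained by inserting $d_i$ copies of $x$ in slot $i$.

**Lemma 3.1.** *Given $\kappa$ and $d\neq0$, one can compute, in time polynomial in $|\kappa\langle d\rangle|$, a string $s(\kappa,d)\in L(\kappa\langle d\rangle)$ with the following property. If $s(\kappa,d)\in L(\kappa\langle d'\rangle)$, then $d=id'$ for a positive integer $i$.*

*Proof.* Let
$$w=\lambda\,0^M\,1\,0^{M'}\rho,\qquad \lambda,\rho\in\{0,1\},$$
where $M,M'>\gamma$ are chosen so that $|w|$ is a prime of size $O(\gamma+1)$. Choose $\lambda$ different from the symbol of $\kappa$, if any, just after the first slot occupied by $d$. Choose $\rho$ different from the symbol, if any, just before the last occupied slot. Because of its middle 1, the string $w$ has no period between 1 and $\gamma$. Put $s(\kappa,d)=\kappa\langle d\rangle[w/x]$.

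Suppose this string equals $\kappa\langle d'\rangle[u/x]$. Let $E$ and $E'$ be the coordinate sums of $d$ and $d'$. Every symbol occurs $E/E'$ times as often in $u$ as in $w$. The symbol counts of $w$ have greatest common divisor 1, since $|w|$ is prime and $w$ contains two different symbols. Hence $i=E/E'$ is an integer and $|u|=i|w|$.

Compare the $E$ substituted copies of $w$ with the $E'$ substituted copies of $u$. By the choice of $\lambda$, the first $u$ starts $c\ge0$ symbols before the first $w$. By the choice of $\rho$, the last $u$ ends no earlier than the last $w$. It therefore starts $\delta\ge0$ symbols after the start of copy number $E-i+1$ of $w$.

Here $c$ is at most the number of constants of $\kappa\langle d\rangle$ before its first variable, and $\delta$ is at most the number after that variable. So $c+\delta\le\gamma$. Reading the first and the last copy of $u$ gives
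$$w[t]=u[c+t]=w[c+\delta+t]\qquad(1\le t\le |w|-c-\delta).$$
Since $w$ has no period between 1 and $\gamma$, we get $c=\delta=0$. The last $u$ then covers the last $i$ copies of $w$, and so $u=w^i$.

Thus $\kappa\langle d\rangle[w/x]=\kappa\langle id'\rangle[w/x]$. On each side, the offset of the $t$th substituted $w$ is $(t-1)|w|$ plus the number of constants before it. The two offsets differ by at most $\gamma$, and a nonzero difference would be a period of $w$. So they agree for every $t$, and $d=id'$. ∎

For a pattern $p$, let $\kappa(p)$ be the string left when its variables are deleted. Let $e(p)$ count the variable occurrences in each slot, and let the *column* $b_l(p)$ count the occurrences of $y_l$ in each slot. Let $M(p)$ be the set of nonnegative integer combinations of the columns. With $\kappa=\kappa(p)$ and $e=e(p)$,

$$L(p)=\bigcup_{b\in M(p)}L(\kappa\langle e+b\rangle). \tag{1}$$

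Following the idea of [1, Lemma 3.2], define a sample $S(p)\subseteq L(p)$. It consists of $\kappa\langle e\rangle[0/x]$, $\kappa\langle e\rangle[1/x]$, and the strings $s(\kappa,e+b_l(p))$ for $1\le l\le r$.

**Lemma 3.2.** *For patterns with $|p|=|q|$, the following are equivalent:*

(a) *$L(q)\subseteq L(p)$;*

(b) *$S(q)\subseteq L(p)$;*

(c) *$\kappa(q)=\kappa(p)$, $e(q)=e(p)$, and each column of $q$ either lies in $M(p)$ or equals $e(p)$.*

*Proof.* Clearly (a) implies (b). Assume (b). A string of length $|p|$ in $L(p)$ arises by giving all variables one and the same symbol. Two distinct such strings differ exactly at the variable positions of $p$. The first two strings of $S(q)$ differ exactly at the variable positions of $q$. So $p$ and $q$ have the same $\kappa$ and $e$.

By (1) and Lemma 3.1, for each $l$ there are $i\ge1$ and $b\in M(p)$ with $e+b_l(q)=i(e+b)$. If $i=1$, then $b_l(q)\in M(p)$. If $i\ge2$, then $b_l(q)\ge e$, and so $b_l(q)=e$. This proves (c).

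Assume (c). If every column of $q$ lies in $M(p)$, then (1) gives (a). If some column equals $e$, the others are zero, and $L(q)=L(\kappa\langle e\rangle)\subseteq L(p)$. ∎

For fixed $r$, containment between the languages of patterns of equal length is therefore decidable in polynomial time.

## 4. Finding a Descriptive Pattern

We first show that a bound on the number of stars is needed if the output is to have maximum length. The reduction follows the scheme of [1, Theorem 4.2].

**Theorem 4.1.** *Unless* P = NP, *no polynomial-time algorithm finds, for every sample $S$, a longest pattern among those descriptive of $S$ within $K_*$.*

*Proof.* We reduce from exact cover by 3-sets [4]. Let $T_1,\dots,T_r$ be distinct triples with union $\{1,\dots,a\}$. Put $p=x1B_11B_2\cdots1B_a$, where $B_i$ lists the $y_l$ with $i\in T_l$. Write $\kappa=\kappa(p)$, $e=e(p)$, $d=(0,1,\dots,1)$, and $s=s(\kappa,e+d)$.

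By (1) and Lemma 3.1, $s\in L(p)$ if and only if $e+d=i(e+b)$ for some $i\ge1$ and $b\in M(p)$. Slot 0 forces $i=1$. So $s\in L(p)$ if and only if an exact cover exists.

Run the supposed algorithm on $S(p)\cup\{s\}$, and let $q$ be its output. Accept if $q$ has the same $\kappa$, the same $e$, and the same nonzero columns as $p$, up to order. If we accept, then $s\in L(q)=L(p)$.

Conversely, suppose $s\in L(p)$. No pattern generating the sample is longer than $p$, so Lemma 3.2 shows that $p$ is descriptive. Hence $|q|=|p|$. The same lemma gives $L(p)\subseteq L(q)$, and equality holds because $q$ is descriptive.

Apply Lemma 3.2(c) in both directions. No column of $p$ is a multiple of $e$, so $M(p)\subseteq M(q)$ and no column of $q$ equals $e$. Hence $M(q)=M(p)$. No $b_l(p)$ is a sum of two nonzero elements of $M(p)$, so each is a column of $q$. These distinct columns use up all variable occurrences in slots $1,\dots,a$, which leaves no room for another nonzero column from $M(p)$. Thus we accept. ∎

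## 5. Patterns Induced by Cyclic Substitutions

From now on $k$ is fixed. Each pattern has a unique factorization
$$p=g_0B_1g_1\cdots B_ag_a,\qquad a\ge1,$$
into non-null *blocks* $B_i$ of variables and *gaps* $g_i\in\Sigma^*$, where only the *outer gaps* $g_0$ and $g_a$ may be null. If $\alpha_i\in\mathbb N^k$ counts the variables in $B_i$ and $h=(w,n)$, then
$$h(p)=g_0\,w^{\alpha_1\cdot n}\,g_1\cdots w^{\alpha_a\cdot n}\,g_a .$$

The *count vector* $\tau(p)\in\mathbb N^{k+1}$ records the number of constants in coordinate 0 and the number of occurrences of $x_l$ in coordinate $l$. We use it for prefixes of patterns as well. The *frame* of $p$ is $(\tau(p),g_0,g_a)$. If $f$ is a homomorphism that fixes the constants, the image of a string with count vector $\mu$ has length
$$\|\mu\|_f=\mu_0+\sum_{l=1}^k\mu_l\,|f(x_l)|.$$

### Pattern Automata

A *constraint* is a pair $(f,s)$, where $s\in\Sigma^+$ and $f$ is a homomorphism into $\Sigma^*$ that fixes the constants. We allow $f$ to erase variables. A pattern $q$ *satisfies* the constraint if $f(q)=s$. The next lemma is Angluin's intersection of pattern automata [1, Section 5], in the form we need.

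**Lemma 5.1.** *Given a frame, with counts in unary, and a finite set $F$ of constraints, one can find in polynomial time a pattern with that frame that satisfies $F$, or determine that none exists.*

*Proof.* Let $\tau$ be the prescribed count vector. First check that $\|\tau\|_f=|s|$ for all $(f,s)\in F$. Take the vectors $\mu\le\tau$ as states. There is a transition from $\mu$ on a symbol $z$ if, for every $(f,s)\in F$, the string $f(z)$ occurs in $s$ at offset $\|\mu\|_f$. The transition increments the coordinate that counts $z$. The paths from $0$ to $\tau$ spell exactly the patterns with count vector $\tau$ that satisfy $F$.

The outer gaps prescribe the symbols at certain positions of the pattern, and require variables at the adjoining positions. A state determines the current position, so these conditions are enforced by deleting transitions. It remains to search a graph of polynomial size. ∎

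### Choosing Reference Strings

Let $q=g'_0B'_1g'_1\cdots B'_{a'}g'_{a'}$ have block vectors $\beta_i$. We say that $p$ and $q$ *agree formally at $n$* if they have the same sequence of gaps and $(\alpha_i-\beta_i)\cdot n=0$ for all $i$. In that case $h(p)=h(q)$ for every $h=(w,n)$. A cyclic substitution $h=(w,n)$ is *exceptional* for $p,q$ if $h(p)=h(q)$ although $p$ and $q$ do not agree formally at $n$.

It is well known that the non-null solutions of a nontrivial equation in one unknown are borders of one another (see [11]). Here is a substitute for cyclic substitutions.

**Lemma 5.2.** *Among any $(2k+1)^2+1$ substitutions that are exceptional for $p,q$, there are two such that the root of one is a border of the root of the other.*

*Proof.* Let $h=(w,n)$ be exceptional. Compare the sequences
$$g_0,\ \alpha_1\cdot n,\ g_1,\ \dots,\ g_a\qquad\text{and}\qquad g'_0,\ \beta_1\cdot n,\ g'_1,\ \dots,\ g'_{a'} .$$
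They are different. Neither is an initial segment of the other, because $|h(p)|=|h(q)|$. Consider the first entry at which they differ, and cancel from $h(p)=h(q)$ everything that precedes it.

Suppose that entry is a gap. Its index is the least $i$ with $g_i\ne g'_i$, which does not depend on $h$. One of these gaps is a proper prefix of the other, say $g'_i=g_ic$. Cancelling $g_i$ leaves $t=ct'$, where each of $t,t'$ is null or begins with $w$. As $t$ is non-null, $w$ is a prefix of $cw$. By (W3), $w$ is a prefix of $c^\infty$.

Suppose instead that the entry is the exponent of block $i$. Then $n$ is orthogonal to $\alpha_j-\beta_j$ for all $j<i$, but not for $j=i$. So $\alpha_i-\beta_i$ is outside the linear span of the earlier differences, which is true of at most $k$ indices $i$. Say $\alpha_i\cdot n>\beta_i\cdot n$. After cancelling $w^{\beta_i\cdot n}$, a string beginning with $w$ equals $g'_it'$, where $t'$ is null or begins with $w$. The gap $g'_i$ is non-null: this holds by definition if $i<a'$, and because $t'$ is null if $i=a'$. As before, $w$ is a prefix of $(g'_i)^\infty$. The opposite inequality makes it a prefix of $g_i^\infty$.

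Thus $w$ is a prefix of one of at most $2k+1$ infinite strings that depend only on $p$ and $q$. By symmetry, it is a suffix of one of at most $2k+1$ left-infinite strings. Two of the given roots belong to the same pair of infinite strings, and the shorter of them is a border of the other. ∎

Put $K=k\,((2k+1)^2+1)$.

**Lemma 5.3.** *Let $p$ be a pattern, and let $h_t=(w_t,n^{(t)})$, $1\le t\le m$, be cyclic substitutions. There is a set $R$ of at most $K$ indices such that each $t$ has at least one of these properties:*

(a) *$w_t$ is a border of $w_j$ for some $j\in R$;*

(b) *every pattern $q$ with $h_j(q)=h_j(p)$ for all $j\in R$ also has $h_t(q)=h_t(p)$.*

*Proof.* Start with $(2k+1)^2+1$ empty lists, and examine the indices $t$ in order of nonincreasing $|w_t|$. If $w_t$ is a border of the root of an index already listed, skip $t$. Otherwise, if the exponent vectors of some list do not span $n^{(t)}$ over the rationals, add $t$ to one such list. If there is no such list, skip $t$. Let $R$ be the union of the lists.

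The vectors in each list are linearly independent, so $|R|\le K$. By the order of examination, the root of one listed index is never a border of the root of another. Property (a) holds for the listed indices and for those skipped for the first reason.

Let $t$ be skipped for the second reason, and let $q$ be as in (b). By Lemma 5.2, at most $(2k+1)^2$ listed substitutions are exceptional for $p,q$. So some list contains none. Its vectors span $n^{(t)}$, and in particular the list is nonempty. The patterns agree formally at each of its vectors, and hence by linearity at $n^{(t)}$. Thus $h_t(q)=h_t(p)$. ∎

### Determining the Root

In case (a) of Lemma 5.3, no competing pattern can produce the same string from a different root. This is the central step.

**Lemma 5.4.** *Let $p$ and $q$ have the same frame. Let $h_0,h,h'$ be cyclic substitutions with roots $v,w,w'$, where $w$ is a border of $v$. If $h_0(p)=h_0(q)$ and $h(p)=h'(q)$, then $w=w'$.*

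*Proof.* Remove the common outer gaps, so that both patterns begin and end with a block. Then $w$ and $w'$ are both borders of $h(p)$. Let $z$ be the shorter of them. It is a border of each of $v,w,w'$.

For a string $t$, define
$$D(t)=\bigl|\{\,i : 1\le i\le |t|-|z|,\ \ t[i]\ne t[i+|z|]\,\}\bigr|.$$
Suppose $t$ ends with $z$ and $t'$ begins with $z$. For any $g\in\Sigma^*$, each interval of $|z|+1$ positions in $tgt'$ lies within exactly one of $t$, the middle part $zgz$, and $t'$. Hence
$$D(tgt')=D(t)+D(zgz)+D(t'). \tag{2}$$

Let $\Gamma(p)$ be the sum of $D(zg_iz)$ over the inner gaps of $p$, and define $\Gamma(q)$ likewise. Let $\alpha$ count the variable occurrences in $p$; it also counts those in $q$. Since $D(zz)=0$, repeated use of (2) shows that, for every $f=(u,n)$ whose root has the border $z$,
$$D(f(p))=\Gamma(p)+(\alpha\cdot n)D(u),\qquad D(f(q))=\Gamma(q)+(\alpha\cdot n)D(u). \tag{3}$$

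Taking $f=h_0$ gives $\Gamma(p)=\Gamma(q)$. The equation $h(p)=h'(q)$ then gives $E\cdot D(w)=E'\cdot D(w')$ for positive integers $E,E'$. One of $w,w'$ is $z$, and $D(z)=0$. Therefore $D(w)=D(w')=0$.

Both strings begin with $z$, so both are prefixes of $z^\infty$. Both end with $z$, so by (W2) they are powers of $z$. Being primitive, both equal $z$. ∎

### Determining the Exponents

A *test* is a triple $(\mu,\nu,g)$ consisting of two count vectors $\mu\le\nu$ and a string $g$. A substitution $h=(w,n)$ *passes* this test on $s$ if the part of $s$ between offsets $\|\mu\|_h$ and $\|\nu\|_h$ is a power of $w$ and is followed in $s$ by $gw$.

A *table* consists of a default list of at most $k$ tests, together with at most $k$ *special* primitive strings, each with its own list of at most $k$ tests. A substitution with a special root passes the table if it passes all tests in the list for that root. Any other substitution passes the table if it passes all tests in the default list.

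**Lemma 5.5.** *Each pattern $p$ has a table, whose vectors are at most $\tau(p)$ and whose strings are substrings of gaps of $p$, such that the following hold whenever $h=(w,n)$ and $s=h(p)$.*

(a) *$h$ passes the table on $s$.*

(b) *If $h'=(w,n')$ has the same root, passes the table on $s$, and satisfies $|h'(p)|=|s|$, then $h'(p)=s$.*

*Proof.* Put $\sigma_i=\alpha_1+\dots+\alpha_i$. Let $\nu_i$ be the count vector of the prefix of $p$ ending with $B_i$, and $\mu_i$ that of the prefix ending with $g_i$.

For $I\subseteq\{1,\dots,a-1\}$, call $i\in I$ a *pivot* if $\sigma_i$ is outside the span of the $\sigma_j$ with $j\in I$ and $j<i$. There are at most $k$ pivots. The list associated with $I$ contains, for each pivot $i$, the test $(\mu_{i^-},\nu_i,g_i)$, where $i^-$ is the predecessor of $i$ in $I\cup\{0\}$.

The default list is the one associated with $I=\{1,\dots,a-1\}$. The special strings are the roots of the gaps at its pivots. For special $w$, use the set $I$ of all $i\in\{1,\dots,a-1\}$ for which $g_i$ is not a power of $w$. For every primitive $w$, the set $I$ in use then has two properties:

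(i) every inner gap with index outside $I$ is a power of $w$;

(ii) no gap at a pivot is a power of $w$.

Part (a) follows from (i) and the fact that every inner gap is followed by a block.

For (b), we prove $\sigma_i\cdot n'=\sigma_i\cdot n$ for $i\in I$ by induction. If $i$ is not a pivot, this follows by linearity. If $i$ is a pivot, the offsets $\|\mu_{i^-}\|_h$ and $\|\mu_{i^-}\|_{h'}$ agree, either by induction or because $i^-=0$. Both substitutions pass the test, so from that offset $s$ reads both $w^jg_iw$ and $w^{j'}g_iw$, where $j-j'=\sigma_i\cdot(n-n')$.

If $j\ne j'$, then $g_iw$ is a prefix of $w^{|j-j'|}g_iw$. By (W3) and (W2), $g_i$ is then a power of $w$, contrary to (ii). This completes the induction.

The strings $h(p)$ and $h'(p)$ have equal length, so they have the gaps with indices in $I\cup\{0,a\}$ at the same offsets. By (i), what lies between consecutive such gaps is a power of $w$ in both strings. Hence they are equal. ∎

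## 6. Finding Descriptive Star Patterns

Let $S=\{s_1,\dots,s_m\}$. A *guide* for $S$ consists of

* a frame;
* at most $K$ constraints $(h,s)$, where $s\in S$ and $h$ is a candidate for $s$;
* a table.

All numbers in a guide must be at most $N$, and all its strings must be substrings of members of $S$. A guide is specified by $O(k^4)$ numbers of size at most $N$, so there are $N^{O(k^4)}$ guides.

For a given guide, let $F$ initially be its set of constraints, and repeat the following steps.

1. Use Lemma 5.1 to find a pattern $q$ with the given frame that satisfies $F$. If there is none, abandon the guide.
2. If $q$ generates $S$, return $q$. Otherwise choose $s\in S\setminus L(q)$.
3. Find a candidate $h'$ for $s$ that passes the table on $s$ and for which some pattern with the given frame satisfies $F\cup\{(h',s)\}$. If there is none, abandon the guide. Otherwise add $(h',s)$ to $F$.

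Step 3 takes the first suitable candidate and never revises the choice. Once $s$ appears in $F$, every pattern satisfying $F$ generates $s$. So there are at most $m+1$ rounds, each taking polynomial time.

**Lemma 6.1.** *If $p\in K_r$ generates $S$, then for some guide the procedure returns a pattern that generates $S$ and has count vector $\tau(p)$.*

*Proof.* For each $t$, choose a candidate $h_t$ for $s_t$ with $h_t(p)=s_t$. Form the guide from the frame of $p$, the constraints $(h_j,s_j)$ for $j$ in the set $R$ of Lemma 5.3, and the table of Lemma 5.5. We show that $p$ satisfies $F$ throughout and that the guide is never abandoned.

Initially $p$ satisfies $F$. Suppose it does so at the start of a round. Then step 1 finds some $q$. Suppose step 2 chooses $s=s_t$. Then $h_t(q)\ne h_t(p)$, although $h_j(q)=h_j(p)$ for all $j\in R$. By Lemma 5.3, the root of $h_t$ is a border of the root of $h_j$ for some $j\in R$.

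The candidate $h_t$ meets the requirements of step 3, by Lemma 5.5(a) and because $p$ satisfies $F$. So that step finds some $h'$, together with a pattern $q'$ having the frame of $p$, such that
$$h_j(q')=h_j(p)\qquad\text{and}\qquad h'(q')=s_t=h_t(p).$$
By Lemma 5.4, $h'$ and $h_t$ have the same root. Since $\tau(q')=\tau(p)$, we also have $|h'(p)|=|s_t|$. Lemma 5.5(b) now gives $h'(p)=s_t$, so $p$ satisfies the enlarged set $F$. ∎

Running through all guides therefore yields one pattern generating $S$ for every count vector that has one.

**Theorem 6.2.** *Let $Q=K_r$ for a fixed $r\ge0$, or $Q=C_r$ for a fixed $r\ge1$. There is a polynomial-time algorithm that, on input a sample $S$, outputs a pattern descriptive of $S$ within $Q$. The output has maximum length among the patterns of $Q$ that generate $S$.*

*Proof.* The count vector of a pattern determines its length and whether it belongs to $Q$. A single variable generates $S$. So Lemma 6.1 lets us find a longest $p\in Q$ that generates $S$. Write $\kappa=\kappa(p)$ and $e=e(p)$.

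List all tuples $(b_1,\dots,b_r)$ of elements of $M(p)$ whose sum is at most $e$. If $Q=C_r$, require the sum to equal $e$. Each $b_l$ is a combination of the columns of $p$ with coefficients at most $N$, so there are at most $(N+1)^{r^2}$ tuples. For each tuple, form a pattern with these columns and with the same $\kappa$ and $e$ as $p$. Its language is contained in $L(p)$, and one of these languages is $L(p)$ itself.

Discard the patterns that do not generate $S$. Use Lemma 3.2 to select from the rest a pattern $p'$ whose language is minimal under containment, and output it.

Suppose $q\in Q$ and $S\subseteq L(q)\subseteq L(p')$. Then $|q|\ge|p|$, and equality holds by the choice of $p$. So Lemma 3.2(c) applies to $q$ and $p$. If all columns of $q$ lie in $M(p)$, its tuple was listed. Otherwise one column equals $e$ and $e\notin M(p)$. In that case $x$ occurs in $p$, so $Q=K_r$, and $L(q)=L(\kappa\langle e\rangle)$ is the language of the listed tuple of zeros. In either case the minimality of $p'$ gives $L(q)=L(p')$. ∎

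The running time is $N^{O((r+1)^4)}$. The case $Q=K_0$ is Angluin's theorem, and the case $Q=K_1$ is the extension proposed in [1, Section 7].

### An Example

The patterns $p=x1y1001x$ and $q=x00000yx$ have the same frame, and both generate $s=010000000\,10010$. The first uses root 0 and exponents $(1,7)$. The second uses root 010 and exponents $(1,1)$. Thus the frame alone does not determine the root.

Now suppose $F$ contains the constraint that putting 0 for both variables yields 01010010, as it does for $p$. Take $z=0$ in the proof of Lemma 5.4, so that $D$ counts adjacent unequal symbols. By (3), every pattern with this frame that satisfies $F$ has $\Gamma=6$. Its image under a substitution with root 010 has $D\ge12$, whereas $D(s)=6$. Step 3 therefore rejects that root. For root 0, the two tests of the table for $p$ force the exponents $(1,7)$.

### Allowing the Null Power

For $p\in K_1$, with starred variable $y$, put
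$$L_0(p)=\{\,p[u/x,\ u^j/y]: u\in\Sigma^+,\ j\ge0\,\}.$$
Let $p^-$ be $p$ with every $y$ deleted. Let $f_u$ be the homomorphism that sends $x$ to $u$ and erases $y$.

We use the following published result. *An equation in one unknown, with constants, whose two sides are not identical either has at most three solutions, or has solution set $(vv')^*v$ for strings $v,v'$ with $vv'$ primitive.* The bound three is due to Nowotka and Saarela [11]. For the infinite case see Laine and Plandowski [9], as restated in [11].

**Lemma 6.3.** *For $p\in K_1$ and finite $U\subseteq\Sigma^+$, there is $U'\subseteq U$ with $|U'|\le5$ such that every $q\in K_1$ with $f_u(q)=f_u(p)$ for all $u\in U'$ has this property for all $u\in U$.*

*Proof.* Assume $|U|>5$, and choose four elements of $U$. They suffice unless they all solve an equation $q^-=p^-$ with nonidentical sides. Such an equation has solution set $(vv')^*v$, with $vv'$ primitive.

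Let $u_1,u_2$ be two of the four, with $|u_1|<|u_2|$. Then $vv'$ is the root of the prefix of $u_2$ of length $|u_2|-|u_1|$. The non-null solutions are the non-null prefixes of $(vv')^\infty$ whose length is congruent to $|u_1|$ modulo $|vv'|$. This set $V$ does not depend on $q$.

If $U\subseteq V$, the four elements suffice. Otherwise add an element of $U\setminus V$, which forces $q^-$ and $p^-$ to be identical. ∎

**Theorem 6.4.** *When the languages of $K_1$ are defined by $L_0$, a pattern descriptive of a given sample within $K_1$ can be found in polynomial time.*

*Proof.* Allow a guide to contain up to five additional constraints $(f_u,s)$, where $s\in S$ and $u$ is a non-null substring of $s$. Use $L_0$ in step 2.

Lemma 6.1 then holds for every $p$ with $S\subseteq L_0(p)$ whose counts are at most $N$. To see this, choose a substitution for each sample string. Apply Lemma 6.3 to those with $j=0$, and put the resulting constraints in the guide. Step 2 can then never select a string whose chosen substitution has $j=0$. The proof of Lemma 6.1 applies unchanged to the other strings.

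Among the patterns $p$ with $S\subseteq L_0(p)$, choose one by the following criteria, in order.

1. Maximize $|p^-|$.
2. Maximize the number of constants.
3. Take a pattern without $y$ if possible, and otherwise maximize the number of occurrences of $y$.

These criteria depend only on $\tau(p)$. A pattern with more than $N$ occurrences of $y$ can generate $S$ only with $j=0$, and then $p^-$ is preferred to it. So a best pattern $p$ exists and can be found in polynomial time.

Suppose $S\subseteq L_0(q)\subseteq L_0(p)$. The shortest strings of $L_0(p)$ are the strings $p^-[c/x]$ with $c\in\Sigma$. Hence $|q^-|\ge|p^-|$, and equality holds by criterion 1. If $x$ occurs in $q$, comparing $q^-[0/x]$ with $q^-[1/x]$ as in Lemma 3.2 gives $q^-=p^-$. If $x$ does not occur in $q$, then by criterion 2 it does not occur in $p$, and again $q^-=p^-$.

Thus $p$ and $q$ have the same constant string $\kappa$ and the same vector $d$ counting occurrences of $x$ by slot. Let $b$ and $b'$ count the occurrences of $y$ by slot in $p$ and $q$. The string $s(\kappa,d+b')$ lies in $L_0(p)$ and is longer than $\kappa$. By Lemma 3.1,
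$$d+b'=i(d+jb)\qquad\text{for some } i\ge1,\ j\ge0 .$$

If $jb=0$, then $d\neq0$ and $b'=(i-1)d$, so $L_0(q)=L(p^-)$. Hence $p^-$ generates $S$, and criterion 3 gives $p=p^-$. If $jb\ne0$, then $y$ occurs in $p$ and $b'\ge b$, so criterion 3 gives $b'=b$. In both cases $L_0(q)=L_0(p)$. ∎

## 7. Remarks

We have not solved Angluin's problem for two or more unrelated variables. The proofs of Lemmas 5.2, 5.4, and 5.5 all use the fact that, within one sample string, the values of the variables are powers of a single string.

Two smaller questions also remain. One is to allow the null power for two or more starred variables; the difficulty is that erasing different sets of variables merges different gaps. The other is to combine the star with reversal. A pattern may then begin with $x$ and end with its reversal, so two competing roots need not be borders of one another, and Lemma 5.4 does not apply.

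Finally, the degree of our polynomial is large even for $r=1$, mainly because the guides are enumerated. For $r=0$ the algorithm of [2] is much faster. It would be useful to know whether a suitable guide can be found more directly.
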